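# Minimax estimation of a surrogate density function: the gain from close pairs and its limits

Claude

*Autonomous unpublished manuscript*

Ferraty, Kudraszow and Vieu estimate a surrogate density when small ball probabilities factorise, uniformly in the centre, into this density and a volume function. We find the order of the minimax risk at a fixed curve in their model. The laws considered live on $L^2[0,1]$ and have an unknown support, a bounded surrogate density, a given bound on the remainder and a given lower bound on the volume function. The kernel rate is optimal if nothing else is assumed. If the surrogate density has a known modulus of continuity, counting close pairs of observations can do better, and the better of the two methods is minimax in order. For exponential volume bounds and power remainders we obtain exact constants: a modulus that is negligible compared with the remainder replaces $n$ by $n^2$. For power volume bounds of exponent greater than two, an estimator that keeps the kernel rate for all power remainders cannot gain any power of $n$ from smoothness. Finally, no estimator is consistent if the factorisation is only pointwise.

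**Keywords:** functional data; small ball probability; minimax lower bound; U-statistics; adaptation

**AMS Subject Classifications:** 62G07; 62G20; 62C20

## 1. Introduction

Nonparametric methods for functional data describe the law of a random curve $\mathbf X$ through its small ball probabilities (Ferraty and Vieu 2006). In general these do not define a density (Delaigle and Hall 2010). When they behave like a product $f(x)\phi(h)$ of a function of the centre and a function of the radius, $f$ can take the place of one, for instance in mode estimation and clustering (Gasser, Hall, and Presnell 1998; Ciollaro, Genovese, Lei, and Wasserman 2014).

Ferraty, Kudraszow, and Vieu (2012), hereafter FKV, identify $f$ by $Ef(\mathbf X)=1$. They remove the unknown $\phi$ by dividing a kernel count by a U-statistic. If the factorisation has a uniform remainder $u(h)$, their error is $O_p(u(h)+(n\phi(h))^{-1/2})$, and they prove a bound of the same form for a $k$-nearest neighbour (kNN) version.

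This paper asks how far that bound can be improved, for classes of laws with unknown support and with $\phi$ bounded from below. We first show that it is minimax. However, the remainder reflects the geometry of the curves as well as the regularity of $f$, and it can decay slowly even when $f$ is constant. If $f$ is smoother than the remainder suggests, it pays to use a localised copy of the FKV denominator as the numerator. The radius $h$ can then be so small that almost no observation has a neighbour. We prove a matching lower bound, with no regular variation or doubling condition.

We then prove two impossibility results. For power volume bounds of exponent greater than two, an estimator that keeps the FKV rate for all power remainders can do no better than that rate, up to a factor $n^{o(1)}$, even over laws with $f\equiv1$. And if uniformity in the centre is dropped, consistent estimation is impossible.

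We know of no earlier lower bound in this model. Mas (2012) gives lower bounds for functional regression, and Bongiorno and Goia (2017) give rates for the density of finitely many principal components. On an unknown submanifold, Berenfeld and Hoffmann (2021) obtain a rate governed by the rougher of the density and the manifold. They prove it optimal when the density is the rougher, and settle the opposite case in dimension one. Our lower bound treats the analogue of that opposite case for surrogate densities; it does not apply to their manifold classes.

The use of close pairs comes from quadratic functional estimation (Bickel and Ritov 1988; Giné and Nickl 2008) and from collision methods for unknown finite supports (Batu and Canonne 2017). Shen, Gao, Witten, and Han (2020) use a U-statistic with two bandwidths to estimate a variance function, and the exponent in Corollary 5.1(a) has the same form as theirs. For the lower bounds, our task is to hide a change of $f$ while keeping the factorisation at every centre and every radius.

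Section 2 describes the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 makes them explicit. Sections 6 and 7 contain the impossibility results. Technical lemmas are proved in Appendix 1.

## 2. The model

Let $\mathcal H=L^2[0,1]$, with distance $d$ and closed balls $B(x,h)$, and fix $\chi\in\mathcal H$. We observe independent curves $\mathbf X_1,\dots,\mathbf X_n$ with law $P$. The space $\mathcal F$ of FKV is taken to be the support of $P$; it contains $\chi$ and is otherwise unknown. With $\varphi_x(h)=P(B(x,h))$, the model is

$$\lim_{h\to0}\varphi_x(h)/\phi(h)=f(x)\quad\text{for all }x\in\mathcal F,\tag{1}$$

$$Ef(\mathbf X)=1.\tag{2}$$

These conditions determine $f$.

Fix $M>1$ and $h_0>0$. Let $\psi,u,\omega$ be continuous, strictly increasing functions on $[0,h_0]$ that vanish at zero, with $\kappa:=\psi(h_0)\le1/2$ and $u(h_0)\le1/(2M)$. We denote by $\mathcal P(u)$ the class of laws for which (1) and (2) hold together with the following assumptions:

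(A1) $\phi$ is non-decreasing, $\phi(0+)=0$, and $\phi\ge\psi$ on $(0,h_0]$.

(A2) $f\le M$ and $f(\chi)\ge1/M$.

(A3) $\sup_{x\in\mathcal F}|\varphi_x(h)/\phi(h)-f(x)|\le u(h)$ for $0<h\le h_0$.

These are quantitative forms of hypotheses (H1b′) and (H2) of FKV. The subclass $\mathcal P(u,\omega)$ also satisfies:

(A4) $|f(x)-f(y)|\le\omega(d(x,y))$ for $x,y\in\mathcal F$ with $d(x,y)\le h_0$.

For an estimator $T$ and a class $\mathcal P$, put

$$\mathcal R_n(T,P)=\frac{E|T-f(\chi)|}{1+f(\chi)},\qquad \mathcal R_n^*(\mathcal P)=\inf_T\sup_{P\in\mathcal P}\mathcal R_n(T,P).$$

The denominator lies in $[1,1+M]$ and matters only for exact constants.

*Example 2.1 (Two randomly shifted templates)* Let $\tau\ge2$, $\beta>0$, $\phi_1(h)=h^\tau$ and $\phi_2(h)=(h^\tau+h^{\tau+\beta})/2$. Write $|\theta|$ for the distance to zero in $\mathbb R/\mathbb Z$.

For $z=1,2$, the function $[\phi_z^{-1}(2|\theta|)]^2$ is concave and increasing in $|\theta|$, so it is a mixture of the functions $\min(|\theta|,l)$ with $l\le1/2$. Moreover, $l-\min(|\theta|,l)$ is the autocorrelation of an indicator. Hence

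$$[\phi_z^{-1}(2|\theta|)]^2=\sum_{k\ge1}c_{z,k}(1-\cos2\pi k\theta),$$

with summable $c_{z,k}\ge0$. This is the squared distance between the template $G_z=\sum_k\sqrt{c_{z,k}}\cos(2\pi k\,\cdot)$ and its shift by $\theta$.

Let $\mathbf X=2Z+G_Z(\cdot-\Theta)$, with $Z$ and $\Theta$ independent and uniform on $\{1,2\}$ and $\mathbb R/\mathbb Z$. In group $z$ we have $\varphi_x(h)=\phi_z(h)/2$ for $h\le1$. The model holds with $\phi(h)=3h^\tau/8$, and with $f=4/3$ on the first group and $f=2/3$ on the second. Thus $f$ is locally constant, while the remainder is $2h^\beta/3$.

## 3. Kernel and close-pair estimators

For a Borel set $A$, let

$$\hat p(A)=\frac1n\sum_{i}1_A(\mathbf X_i),\qquad V_h(A)=\frac1{n(n-1)}\sum_{i\ne j}1_A(\mathbf X_i)\,1_{\{d(\mathbf X_i,\mathbf X_j)\le h\}}.$$

The FKV estimator with the box kernel and the close-pair estimator are, respectively,

$$\hat f_h=\frac{\hat p(B(\chi,h))}{V_h(\mathcal H)},\qquad \tilde f_{h,\delta}=\frac{V_h(B(\chi,\delta))}{\hat p(B(\chi,\delta))\,V_h(\mathcal H)}.$$

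Both are truncated at $M$, and equal $M$ when the denominator vanishes. The second is the mean number of $h$-neighbours of the observations near $\chi$, divided by the same mean over the whole sample.

**THEOREM 3.1** *There is a constant $C$, depending only on $M$, such that for $n\ge2$ and $h,\delta\in(0,h_0]$,*

$$\sup_{P\in\mathcal P(u)}\mathcal R_n(\hat f_h,P)\le\frac{u(h)}{1-u(h)}+\frac C{\sqrt{n\psi(h)}},\tag{3}$$

$$\sup_{P\in\mathcal P(u,\omega)}\mathcal R_n(\tilde f_{h,\delta},P)\le\frac{u(h)+\omega(\delta)}{1-u(h)}+\frac C{\sqrt{n\psi(\delta)}}+\frac C{n\sqrt{\psi(\delta)\psi(h)}}.\tag{4}$$

Inequality (3) is a finite-sample form of Theorem 3.5 of FKV.

*Proof of Theorem 3.1* Let $A=B(\chi,\delta)$ and $p=P(A)$. By (A1)–(A3), $p\ge\psi(\delta)/(2M)$. Before truncation, $\tilde f_{h,\delta}=Y_1/(Y_2Y_3)$, where

$$Y_1=\frac{V_h(A)}{p\phi(h)},\qquad Y_2=\frac{\hat p(A)}p,\qquad Y_3=\frac{V_h(\mathcal H)}{\phi(h)}.$$

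Since $EV_h(A)=\int_A\varphi_x(h)\,dP(x)$, conditions (2), (A3) and (A4) give

$$|EY_1-f(\chi)|\le u(h)+\omega(\delta),\qquad EY_2=1,\qquad |EY_3-1|\le u(h),$$

and also $EY_1\le2M$. Therefore

$$\left|\frac{EY_1}{EY_3}-f(\chi)\right|\le\frac{(1+f(\chi))u(h)+\omega(\delta)}{1-u(h)}.\tag{5}$$

Let $W=\sum_k|Y_k-EY_k|$. If $W\le1/4$, then $(Y_1,Y_2,Y_3)$ and its mean both lie in $[0,3M]\times[1/4,\infty)^2$, where $y_1/(y_2y_3)$ is Lipschitz. The error is then at most the right-hand side of (5) plus $CW$. If $W>1/4$, the error is at most $M\le4MW$. Lemma 3.2 and $\operatorname{Var}Y_2\le1/(np)$ bound $EW$, and (4) follows.

For (3), repeat the argument with $Y_2=1$ and $Y_1=\hat p(B(\chi,h))/\phi(h)$. The mean of $Y_1$ is within $u(h)$ of $f(\chi)$, and its variance is at most $2M/(n\phi(h))$. ■

**LEMMA 3.2** *If $P\in\mathcal P(u)$ and $p=P(A)>0$, then*

$$\operatorname{Var}\frac{V_h(A)}{p\phi(h)}\le\frac{16M^2}{np}+\frac{8M}{n^2p\phi(h)}.$$

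This lemma is proved in Appendix 1.

*Remark 3.3* In Example 2.1, with $\chi$ in the first group, the ratio of the expected numerator and denominator of $\hat f_h$ is $4/(3+h^\beta)$. The bias term in (3) is therefore really present. In (4), on the other hand, $\delta$ can be fixed and $\omega$ taken arbitrarily small. For $\tau=2$ and $\beta=1$, the bound improves from $n^{-1/4}$ to $n^{-1/2}$.

## 4. Minimax lower bounds

With $h$ and $\delta$ ranging over $(0,h_0]$, define

$$a_n=\inf_h\left\{u(h)+\frac1{\sqrt{n\psi(h)}}\right\},$$

$$b_n=\inf_{h,\delta}\left\{u(h)+\omega(\delta)+\frac1{\sqrt{n\psi(\delta)}}+\frac1{n\sqrt{\psi(\delta)\psi(h)}}\right\}.$$

Both sequences are positive and tend to zero.

**THEOREM 4.1** *For all $\psi,u,\omega$ as in Section 2, as $n\to\infty$,*

$$\mathcal R_n^*(\mathcal P(u))\asymp a_n,\qquad \mathcal R_n^*(\mathcal P(u,\omega))\asymp\min(a_n,b_n).$$

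The theorem follows from a more precise statement, which also holds along subsequences.

**PROPOSITION 4.2** *Let $\eta>0$, and let $\varepsilon,h,\delta$ be positive sequences tending to zero, with $u(h)\ge\varepsilon$. Suppose that one of the following holds for large $n$:*

*(i) $\delta=h$ and $n\varepsilon^2\psi(h)\le\eta$;*

*(ii) $n^2\varepsilon^2\psi(h)\psi(\delta)\le\eta$, $\ n\psi(h)\le\kappa/6$, and $\psi(h)=o(\varepsilon\psi(\delta))$.*

*Then $\liminf\mathcal R_n^*(\mathcal P(u))/\varepsilon\ge1-14\sqrt\eta/\kappa$. If moreover $\omega(\delta)\ge2\varepsilon$, the same bound holds for $\mathcal P(u,\omega)$.*

*Proof of Theorem 4.1* The upper bounds follow from Theorem 3.1. For the lower bounds, put $c=\kappa^2/800$. Take $\varepsilon=ca_n$ for the first class and $\varepsilon=c\min(a_n,b_n)$ for the second. Define $h$ and $\delta$ by $u(h)=\varepsilon$ and $\omega(\delta)=2\varepsilon$.

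The definition of $a_n$ gives $n\varepsilon^2\psi(h)\le4c^2$. Case (i), with $\delta$ replaced by $h$, settles the first class.

For the second class, the definition of $b_n$ gives

$$\min\{n\varepsilon^2\psi(\delta),\ n^2\varepsilon^2\psi(\delta)\psi(h)\}\le16c^2<c.$$

Along the indices with $n\varepsilon^2\psi(\delta)\le c$, apply case (i) with $\eta=c$ and both radii replaced by $\max(h,\delta)$. Along the other indices, $n^2\varepsilon^2\psi(\delta)\psi(h)\le16c^2$. Hence $n\psi(h)\le16c\le\kappa/6$ and $\psi(h)/\psi(\delta)\le16\varepsilon^2$, so case (ii) applies with $\eta=c$. In both cases the lower limit exceeds $1/2$. ■

We use three tools to prove the proposition.

The first is Le Cam's inequality (see Tsybakov 2009, chap. 2). For laws $Q_0,Q_1$, real numbers $\theta_0,\theta_1$ and any statistic $T$,

$$\int|T-\theta_0|\,dQ_0+\int|T-\theta_1|\,dQ_1\ge|\theta_0-\theta_1|\,(1-\mathrm{TV}(Q_0,Q_1)).\tag{6}$$

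The total variation distance satisfies $\mathrm{TV}\le\sqrt D/2$, where $D(Q_1,Q_0)=\int(dQ_1/dQ_0)^2dQ_0-1$. The quantity $1+D$ is multiplicative over products.

The second is the standard embedding of a tree in $\mathcal H$. Given $1=m_0>m_1>\cdots\to0$, let $r_i=\psi^{-1}(\kappa m_i)$. Take an orthonormal family $(e_\alpha)$ indexed by finite words of non-negative integers. For a sequence $x$ of such integers, set

$$\iota(x)=\sum_{i\ge1}\sqrt{(r_i^2-r_{i+1}^2)/2}\;e_{x_1\dots x_i},$$

and identify $x$ with the curve $\chi+\iota(x)-\iota(0,0,\dots)$. Two sequences that first differ at index $i$ are at distance $r_i$. For $r_{i+1}\le r<r_i$, a ball of radius $r$ is therefore a *cylinder of depth $i$*, in which the first $i$ letters are fixed. For $r\ge r_1$ the depth is zero. Put $\phi_*(r)=m_i$, where $i$ is the depth corresponding to $r$. Then $\phi_*\ge2\psi$ on $(0,h_0]$.

The third is a membership criterion, proved in Appendix 1. Call a positive function *$t$-flat* if its values, together with the number 1, lie in some interval $[a,(1+t)a]$.

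**LEMMA 4.3** *Let $P$ have support $\mathcal F\ni\chi$, and let $\phi_*\ge3\psi/2$ with $\phi_*(0+)=0$. Suppose that $(1+t)^2\le\min(M,3/2)$ and $t(1+t)\le2u(h)$. Let $g$ be a $t$-flat Borel function on $\mathcal F$ such that*

$$x\mapsto\frac{\varphi_x(r)}{g(x)\phi_*(r)}\tag{7}$$

*is $t$-flat for each $r\le h_0$ and constant for each $r<h$. Then $P\in\mathcal P(u)$, with $f=g/Eg(\mathbf X)$ and $\phi\le3\phi_*/2$.*

*Proof of Proposition 4.2* We may assume $14\sqrt\eta<\kappa$. Let $q$ be the least positive integer for which $t=1/(2q)$ satisfies $t(1+t)\le2\varepsilon$. Then $t\sim2\varepsilon$. Put

$$\lambda_+=\frac{2q+1}{2q}=1+t,\qquad \lambda_-=\frac{2q+1}{2q+2}\ge\frac1{1+t}.$$

Choose $w=2^{-I}$ with $\psi(\delta)\le\kappa w<2\psi(\delta)$. Let $A$ be the cylinder of depth $I$ that contains $\chi$. In both constructions below $m_I=w$, so that $r_I\ge\delta$.

*Case (i).* Take $m_i=2^{-i}$, and let $\mu$ be the law of a sequence of independent fair bits. Let $P_\pm$ have a density $g$ with respect to $\mu$ that is proportional to $\lambda_\pm1_A+1_{A^c}$.

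The ratio (7) is the $\mu$-average of $g$ over the ball, divided by $g(x)$. It equals 1 unless the ball strictly contains $A$, which requires $r\ge r_I\ge h$. On that ball it takes two values, with ratio $\lambda_\pm$ and on opposite sides of 1. Hence Lemma 4.3 applies.

The two laws differ only in the mass that they give to $A$, and $P_\pm(A)=w(1\pm t+o(t))$. Thus $D(P_+,P_-)\sim16\varepsilon^2w$. For large $n$,

$$1+D(P_+^n,P_-^n)\le\exp(34\eta/\kappa).\tag{8}$$

*Case (ii).* Here we change $f$ by removing small pieces of the support at random. Choose $J$ such that $v=2^{-J}/(2q+1)$ satisfies $\psi(h)\le\kappa v<2\psi(h)$. Since $2^{-J}=O(\psi(h)/\varepsilon)=o(w)$, we have $J>I$ for large $n$. Put $m_i=2^{-i}$ for $i\le J$, and $m_{J+1+k}=v2^{-k}$ for $k\ge0$. Then $r_{J+1}\ge h$.

All letters other than $x_{J+1}$ are independent fair bits. The law of $x_{J+1}$ depends only on the cylinder $\alpha$ of depth $J$ that contains $x$:

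- If $\alpha\not\subset A$, then $x_{J+1}$ is uniform on $\{0,\dots,2q\}$ under all our laws.
- If $\alpha\subset A$, then under $P_-$ it is uniform on $\{0,\dots,2q+1\}$.
- If $\alpha\subset A$, then under $P_\sigma$ it is uniform on $\{0,\dots,2q+1\}\setminus\{2\sigma_\alpha,2\sigma_\alpha+1\}$. Here $\sigma=(\sigma_\alpha)_{\alpha\subset A}$ has entries in $\{0,\dots,q\}$.

Let $g=1$ outside $A$. On $A$, let $g=\lambda_-$ for $P_-$ and $g=\lambda_+$ for $P_\sigma$. The cylinder of depth $i$ around a point $x$ of the support has mass $m_i$ if $i\le J$, and mass $g(x)m_i$ if $i>J$. The ratio (7) is accordingly $1/g$ or 1, and it is 1 for $r<h$. Lemma 4.3 applies to $P_-$, and to each $P_\sigma$ whose support contains $\chi$.

We bound the divergence by Ingster's second moment method (Ingster and Suslina 2003). Let all entries of $\sigma$ and $\sigma'$ be independent and uniform, and put $Q=E_\sigma P_\sigma^n$. The density $p_\sigma=dP_\sigma/dP_-$ equals 1 outside $A$. Inside $A$ it equals $1+1/q$ on the retained letters and 0 on the others. Hence

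$$\int p_\sigma p_{\sigma'}\,dP_-=1+2^{-J}\sum_{\alpha\subset A}Z_\alpha,\qquad 
Z_\alpha=\begin{cases}1/q,&\sigma_\alpha=\sigma'_\alpha,\\-1/q^2,&\sigma_\alpha\ne\sigma'_\alpha.\end{cases}$$

The $w2^J$ variables $Z_\alpha$ are independent, with mean 0 and variance $q^{-3}$. Also $n2^{-J}Z_\alpha\le3nv\le1$. Using $e^y\le1+y+y^2$ for $y\le1$, we get

$$\begin{aligned}
1+D(Q,P_-^n)&=E\Big(1+2^{-J}\sum_\alpha Z_\alpha\Big)^n\le\prod_\alpha Ee^{n2^{-J}Z_\alpha}\\
&\le\exp(n^2w2^{-J}q^{-3})\le\exp(12t^2n^2wv)\le\exp(192\eta/\kappa^2).
\end{aligned}\tag{9}$$

The support of $P_\sigma$ omits $\chi$ with probability $1/(q+1)$. Conditioning $\sigma$ on the opposite event changes $Q$ by $o(1)$ in total variation.

*Conclusion in both cases.* Each surrogate density takes two values, one on $A$ and one outside. They differ by at most $t\le2\varepsilon$, and the two sets are at distance at least $\delta$. So (A4) holds if $\omega(\delta)\ge2\varepsilon$. Since $P(A)\to0$, the target equals

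$$f(\chi)=\frac{\lambda_\pm}{1+(\lambda_\pm-1)P(A)}=1\pm2\varepsilon+o(\varepsilon),$$

with the same value for all $\sigma$. By (8), (9) and $e^y-1\le2y$ on $[0,1]$, the two hypotheses are within $14\sqrt\eta/\kappa+o(1)$ in total variation. Apply (6) and divide by $1+f(\chi)=2+o(1)$. ■

*Remark 4.4* (a) These laws satisfy $\psi\le\phi\le3\psi/\kappa$, except on the single interval $[r_{J+1},r_J)$ in case (ii), where $\phi=O(\psi/\varepsilon)$.

(b) Their volume functions are step functions. The kNN theorems of FKV require $\phi$ to be continuous and strictly increasing near zero. If $\psi(r)=O(r)$, our lower bounds hold under this requirement too.

To see this, fix a depth $K$ beyond all the modified letters and set $r_i=0$ for $i>K$. Add to each observation an independent vector, uniform on a circle of radius $\zeta$ through the origin, in a plane orthogonal to the tree. This replaces $\varphi_x(r)$ and $\phi_*(r)$ by the same average over radii at most $r$, so the conditions on (7) persist. The new $\phi_*(r)$ is at least $m_K\min\{1,r/(\pi\zeta)\}$, and at least $2\psi(r-2\zeta)$ for $r>2\zeta$. Hence it is at least $3\psi(r)/2$ when $\zeta$ is small. The new ball probabilities are continuous, and strictly increasing on $[0,2\zeta]$. The targets and divergences are unchanged, and (A4) still holds.

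## 5. Corollaries for standard volume functions

**COROLLARY 5.1** *Let $u(h)$ and $\omega(h)$ be constant multiples of $h^\beta$ and $h^s$, where $\beta,s>0$.*

*(a) If $\psi(h)$ is a constant multiple of $h^\tau$, then $\mathcal R_n^*(\mathcal P(u))\asymp n^{-\beta/(2\beta+\tau)}$, and for $s>\beta$,*

$$\mathcal R_n^*(\mathcal P(u,\omega))\asymp n^{-s/(2s+\tau)}+n^{-2/(2+\tau/s+\tau/\beta)}.$$

*(b) If $\psi(h)=\exp(-\log^2(1/h))$, then $\mathcal R_n^*(\mathcal P(u))\asymp\exp(-\beta\sqrt{\log n})$, and for $s>\beta$,*

$$\mathcal R_n^*(\mathcal P(u,\omega))\asymp\exp\left(-\sqrt{\frac{2\log n}{\beta^{-2}+s^{-2}}}\right).$$

*In both cases the second risk is of smaller order than the first if $s>\beta$, and of the same order if $s\le\beta$.*

*Proof* Define $h$ and $\delta$ by $u(h)=\omega(\delta)=\varepsilon$. Up to a factor 4, $a_n$ is the least $\varepsilon$ with $n\varepsilon^2\psi(h)\ge1$. Likewise, $b_n$ is the least $\varepsilon$ with $n\varepsilon^2\psi(\delta)\ge1$ and $n^2\varepsilon^2\psi(\delta)\psi(h)\ge1$.

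In (a), the three left-hand sides are constant multiples of $n\varepsilon^{2+\tau/\beta}$, $n\varepsilon^{2+\tau/s}$ and $n^2\varepsilon^{2+\tau/s+\tau/\beta}$. In (b), put $y=\log(1/\varepsilon)$. Up to terms $O(y)$, their logarithms are $\log n-y^2\beta^{-2}$, $\ \log n-y^2s^{-2}$ and $2\log n-y^2(\beta^{-2}+s^{-2})$. This determines each critical $y$ up to $O(1)$. Theorem 4.1 gives the result. ■

In (a), the usual rate $n^{-s/(2s+\tau)}$ for smoothness $s>\beta$ is thus attainable exactly when $\beta\ge s\tau/(2s+\tau)$. For exponential volume functions the gain lies in the constant, which we can identify.

**COROLLARY 5.2** *Let $\psi(h)=\exp(-h^{-\gamma})$ and $u(h)=Lh^\beta$, where $\gamma,L,\beta>0$, and let $\omega(h)=o(u(h))$ as $h\to0$. Then*

$$\mathcal R_n^*(\mathcal P(u))\sim L(\log n)^{-\beta/\gamma},\qquad \mathcal R_n^*(\mathcal P(u,\omega))\sim L(2\log n)^{-\beta/\gamma}.$$

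*Proof* Fix $\zeta\in(0,1)$. Use (3) with $\psi(h)=n^{-1+\zeta}$, and (4) with $\psi(h)=n^{-2+2\zeta}$ and $\psi(\delta)=n^{-\zeta}$. All terms other than $u(h)$ are $o((\log n)^{-\beta/\gamma})$. Letting $\zeta\to0$ gives the upper bounds.

For the lower bounds, use Proposition 4.2 with $\varepsilon=u(h)$. For the first class, take $\psi(h)=1/n$ in case (i). For the second, take $\psi(h)=n^{-2}$ and $\omega(\delta)=2\varepsilon$. Then $\delta/h\to\infty$, so $\psi(\delta)=n^{-o(1)}$ and case (ii) applies. In both cases $\eta$ can be arbitrarily small. ■

## 6. Data-driven procedures

FKV select their smoothing parameter by a bootstrap method. One might hope for an automatic rule that keeps their rate in general and switches to close pairs when $f$ is smooth. In the following setting there is no such rule.

Let $\psi(h)=h^\tau$, write $\mathcal P_\beta$ for $\mathcal P(u)$ with $u(h)=h^\beta$, and put $\nu(\beta)=\beta/(2\beta+\tau)$. Let $\mathcal U_\beta$ consist of the laws in $\mathcal P_\beta$ with $f\equiv1$. It is contained in $\mathcal P(u,\omega)$ for every $\omega$.

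**THEOREM 6.1** *Let $\tau>2$ and $\beta>0$, with $h_0$ small enough for the conditions of Section 2.*

*(a) There is an estimator whose maximal risk over $\mathcal P_{\beta'}$ is $O((\log n/n)^{\nu(\beta')})$ for every $\beta'\ge\beta$.*

*(b) If the maximal risk of $T_n$ over $\mathcal P_{\beta'}$ is at most $n^{-\nu(\beta')+o(1)}$ for every $\beta'>\beta$, then*

$$\sup_{P\in\mathcal U_\beta}\mathcal R_n(T_n,P)\ge n^{-\nu(\beta)-o(1)}.$$

Such an estimator therefore loses the entire gain in the exponent of Corollary 5.1(a), for every $s>\beta$. Polynomial costs of adaptation also occur for linear functionals in Gaussian models (Cai and Low 2005). Part (a) uses the method of Lepski (1990), in the form given by Goldenshluger and Nemirovski (1997).

*Proof of Theorem 6.1* (a) Let $\ell$ be the least odd integer above $8\log n$. Form $\ell$ disjoint subsamples of size $n'=\lfloor n/\ell\rfloor$. For $0\le j\le\log_2n$, define $h_j$ by $\psi(h_j)=\kappa2^{-j}$, and put $z_j=(n'\psi(h_j))^{-1/2}$. Let $F_j$ be the median of the $\ell$ values of $\hat f_{h_j}$.

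Let $P\in\mathcal P_{\beta'}$, and let $j_*$ be the first index with $h_j^{\beta'}\le z_j$. Then $z_{j_*}=O((n')^{-\nu(\beta')})$. By (3) and Markov's inequality, for $j\ge j_*$ each subsample estimate is within $C_1z_j$ of $f(\chi)$ with probability at least $3/4$, where $C_1$ depends only on $M$. By Hoeffding's inequality, $|F_j-f(\chi)|\le C_1z_j$ except with probability $e^{-\ell/8}\le1/n$.

Take the least $j$ for which the intervals $[F_i-C_1z_i,F_i+C_1z_i]$, $i\ge j$, have a common point. Return the midpoint of their intersection, projected onto $[0,M]$. The error is at most $2C_1z_{j_*}$ except with probability $(1+\log_2n)/n$, which proves (a).

(b) Fix $\beta'>\beta$ with $1/\beta-1/\beta'<1$, and define $\rho$ by

$$\frac1\rho=2+\frac{\tau-2}\beta+\frac2{\beta'}.$$

Apply Lemma 6.2 with $\varepsilon=cn^{-\rho}$. For small $c$ we have $\mathrm{TV}(P_1^n,P_2^n)\le1/2$. So (6) gives, for large $n$,

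$$\mathcal R_n(T_n,P_1)+\mathcal R_n(T_n,P_2)\ge\varepsilon/5.$$

Now $1/\rho-1/\nu(\beta')=(\tau-2)(1/\beta-1/\beta')>0$. The first risk is therefore $o(\varepsilon)$, and the second is at least $cn^{-\rho}/6$ for large $n$. Finally, $\rho\to\nu(\beta)$ as $\beta'\downarrow\beta$. ■

**LEMMA 6.2** *For $\tau,\beta,\beta',\rho$ as above and all small $\varepsilon$, there are $P_1\in\mathcal P_{\beta'}$ and $P_2\in\mathcal U_\beta$ such that $f(\chi)=1-\varepsilon+o(\varepsilon)$ under $P_1$, and $D(P_2,P_1)=O(\varepsilon^{1/\rho})$.*

The proof, in Appendix 1, puts two systems of weights on one family of parallel spheres.

## 7. Pointwise factorisation

FKV state their model pointwise, as in (1), and prove consistency under uniformity in the centre. No other estimator can dispense with a hypothesis of this kind. Let $\mathcal M$ be the class of compactly supported laws that satisfy (1), (2) and (A1), with $f$ bounded and bounded away from zero by constants that may depend on the law.

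**THEOREM 7.1** *Suppose that $T_n\to f(\chi)$ in probability under every law in $\mathcal M$ for which the convergence in (1) is uniform. Then there is a law in $\mathcal M$ with $f\equiv1$ under which a subsequence of $T_n$ tends to zero in probability. In particular, no estimator is consistent at every law in $\mathcal M$.*

Berenfeld and Hoffmann (2021, Theorem 2.6) rule out uniform consistency on manifolds without a reach condition. Here the failure occurs at one fixed law, built by a diagonal argument in the manner of Devroye (1983).

*Proof of Theorem 7.1* Use the tree of Section 4 with $m_i=2^{-i}$. The letters are pairs $(x_i,y_i)\in\{0,1\}^2$, and $(0,0)$ is the zero letter. Let $\sigma$ assign independent fair bits to the finite binary words, except that $\sigma(0\dots0)=0$. In the basic law, the $x_i$ are independent fair bits and $y_i=\sigma(x_1\dots x_i)$. Each cylinder of depth $i$ then has mass $2^{-i}$ or zero.

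Given $k_1<k_2<\cdots$, let $A_j$ be the set on which the first 1 of $x$ occurs at index $k_j$. Its mass is $2^{-k_j}$. We use two operations on this set:

- *Freezing* $A_j$ sets $x_i=0$ for $k_j<i\le3k_j$. Non-null cylinders in $A_j$ of depth $i\ge3k_j$ then have mass $4^{k_j}2^{-i}$.
- *Releasing* the frozen $A_j$ at a depth $l_j\ge3k_j$ replaces $y_i$, for $l_j<i\le l_j+2k_j$, by fair bits drawn afresh for each observation. Non-null cylinders in $A_j$ of depth $i\ge l_j+2k_j$ then have mass $2^{-i}$ again.

For $j\le\infty$, let $P_{j,\sigma}$ be the law with the first $j$ sets frozen and released. For finite $j$, let $Q_{j,\sigma}$ be the same law with $A_j$ frozen but not released.

Under $Q_{j,\sigma}$, all sufficiently small balls have mass $g\phi_*$, where $g=4^{k_j}$ on $A_j$ and $g=1$ elsewhere. So this law lies in $\mathcal M$, the convergence in (1) is uniform, and $f(\chi)=1/Eg(\mathbf X)\le2^{-k_j}$. Under $P_{\infty,\sigma}$, each point of the support lies in at most one $A_j$, so its sufficiently small balls have mass exactly $\phi_*$. This law lies in $\mathcal M$ and has $f\equiv1$.

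Starting from $k_0=0$ and $n_0=1$, choose the parameters recursively:

1. Choose $k_j>k_{j-1}$ with $2^{-k_j}\le4^{-j}/n_{j-1}$.
2. Choose $n_j>n_{j-1}$ with $E_\sigma Q_{j,\sigma}^{n_j}(|T_{n_j}|>1/j)\le4^{-j}$. This is possible by the hypothesis and dominated convergence.
3. Choose $l_j\ge3k_j$ with $n_j^24^{k_j}2^{-l_j}\le4^{-j}$.

The $x$-sequences have the same law under $Q_{j,\sigma}$ and $P_{j,\sigma}$, and this law does not depend on $\sigma$. In a sample of size $n_j$, their prefixes of length $l_j$ are distinct except with probability $4^{-j}$. When they are distinct, each bit of $\sigma$ affected by the release is read only once, so replacing it by a fresh bit does not change the averaged law of the sample. Hence

$$\mathrm{TV}\big(E_\sigma Q_{j,\sigma}^{n_j},\,E_\sigma P_{j,\sigma}^{n_j}\big)\le4^{-j}.$$

Also $\mathrm{TV}(P_{j,\sigma},P_{\infty,\sigma})\le\sum_{i>j}2^{-k_i}\le4^{-j}/n_j$. It follows that

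$$E_\sigma P_{\infty,\sigma}^{n_j}(|T_{n_j}|>1/j)\le3\cdot4^{-j}.$$

These bounds are summable. For almost every $\sigma$, therefore, $T_{n_j}\to0$ in probability under $P_{\infty,\sigma}$. ■

*Remark 7.2* The obstruction comes from the normalisation (2). For a second point $\chi_0$ of the support, Chebyshev's inequality shows that $\hat p(B(\chi,h))/\hat p(B(\chi_0,h))$ is consistent for $f(\chi)/f(\chi_0)$ throughout $\mathcal M$, whenever $h\to0$ and $n\psi(h)\to\infty$. Thus the two identifiability conditions discussed by FKV are not interchangeable without uniformity.

## 8. Conclusions

Over the classes of Section 2, the FKV rate $a_n$ is minimax. A known modulus of continuity improves it to $\min(a_n,b_n)$ and no further. For power volume bounds with $\tau>2$, this improvement is incompatible with keeping the FKV rate for all power remainders. Under the normalisation $Ef(\mathbf X)=1$, pointwise factorisation alone does not allow consistent estimation.

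The lower bounds allow both the support and the volume function to vary. We have not determined whether faster rates become possible when either of them is known exactly.

## Appendix 1. Proofs of technical lemmas

### A.1. Proof of Lemma 3.2

The statistic $V_h(A)$ is a U-statistic with kernel

$$H(x,y)=\tfrac12\,(1_A(x)+1_A(y))\,1_{\{d(x,y)\le h\}}.$$

Let $H_1(x)=EH(x,\mathbf X)$. On the support, $H_1(x)\le\varphi_x(h)\le2M\phi(h)$. Therefore

$$EH^2\le EH\le2Mp\phi(h),\qquad EH_1^2\le2M\phi(h)\,EH\le4M^2p\phi(h)^2.$$

The variance formula for U-statistics (Lee 1990, sec. 1.3) gives

$$\operatorname{Var}V_h(A)\le\frac4nEH_1^2+\frac2{n(n-1)}EH^2.$$

Dividing by $p^2\phi(h)^2$ proves the lemma. ■

### A.2. Proof of Lemma 4.3

The function $f=g/Eg(\mathbf X)$ takes values in $[1/(1+t),1+t]$, so (2) and (A2) hold. Define $\phi(r)$ as the midpoint of the infimum and the supremum of $\varphi_x(r)/f(x)$ over $x\in\mathcal F$. This function is non-decreasing. It lies between $(1+t)^{-2}\phi_*$ and $(1+t)^2\phi_*$, which gives (A1) and $\phi\le3\phi_*/2$.

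For $r<h$, the infimum and the supremum coincide and the remainder vanishes. For $r\ge h$, their ratio is at most $1+t$. Thus

$$|\varphi_x(r)/\phi(r)-f(x)|\le f(x)\,t/2\le t(1+t)/2\le u(r),$$

which is (A3). ■

### A.3. Proof of Lemma 6.2

Define $h$ and $R$ by $h^\beta=R^{\beta'}=4\varepsilon$. Since $0<1/\beta-1/\beta'<1$, we have $h/R\to0$ and $\varepsilon R/h\to0$ as $\varepsilon\to0$. Put

$$N=\left\lfloor\frac{h^2}{2\psi(2h)R^2}\right\rfloor\asymp h^{2-\tau}R^{-2}\longrightarrow\infty.$$

Let $R_1=(1+\varepsilon)R$ and $c_1^2=h^2/2-\varepsilon^2R^2$. For $2\le i\le N$, let $R_i=R$ and $c_i^2=h^2/2$. In $\mathbb R^3\oplus\mathbb R^N$, consider the spheres

$$S_i=\{(R_i\theta,\ c_ie_i):\theta\in\mathbb R^3,\ |\theta|=1\}.$$

Embed them isometrically in $\mathcal H$ so that $\chi\in S_1$. By the choice of the $c_i$, the points of $S_i$ and $S_j$ with directions $\theta$ and $\theta'$ have squared distance

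$$R_iR_j|\theta-\theta'|^2+h^2\,1_{\{i\ne j\}}.$$

If $\theta'$ is uniform on the unit sphere, then $|\theta-\theta'|^2$ is uniform on $[0,4]$. For a mixture of the uniform laws on the $S_j$ with weights $\pi_j$, and for $x\in S_i$, it follows that

$$\varphi_x(r)=\pi_i\min\left\{\frac{r^2}{4R_i^2},1\right\}+\sum_{j\ne i}\pi_j\min\left\{\frac{(r^2-h^2)_+}{4R_iR_j},1\right\}.\tag{10}$$

For $k=1,2$, let $P_k$ be the mixture with $\pi_i$ proportional to $R_i^k$, and let $g=(R/R_i)^{2-k}$ on $S_i$. Let $\phi_*$ be the right-hand side of (10) with all radii equal to $R$ and all weights equal to $1/N$.

We check the conditions of Lemma 4.3. For $r\le2h$, the choice of $N$ and the monotonicity of $\psi(r)/r^2$ give

$$\phi_*(r)\ge\frac{r^2}{4NR^2}\ge2\psi(r).$$

For $2h\le r\le h_0$ and small $\varepsilon$, we have $\phi_*(r)\ge\min\{3r^2/(16R^2),1\}\ge2\psi(r)$, because $\psi(r)\le\min(r^2,1/2)$. Next, $g$ and the ratio (7) take values in $[(1+\varepsilon)^{-4},(1+\varepsilon)^3]$. They are therefore $t$-flat with $t=(1+\varepsilon)^7-1$, and $t(1+t)\le8\varepsilon$ for small $\varepsilon$.

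Under $P_2$, for $r<h$, formula (10) gives $\varphi_x(r)=r^2/(4\sum_jR_j^2)$, which does not depend on $x$. Since $g\equiv1$, Lemma 4.3 shows that $P_2\in\mathcal U_\beta$.

Under $P_1$, the factorisation is exact on the much longer range $r<R$:

$$\varphi_x(r)=\frac1{R_i}\cdot\frac{r^2+(N-1)(r^2-h^2)_+}{4\sum_jR_j},\qquad x\in S_i.$$

Lemma 4.3, with $R$ in place of $h$, shows that $P_1\in\mathcal P_{\beta'}$ and that

$$f(\chi)=\frac{\sum_jR_j}{NR_1}=\frac{1+\varepsilon/N}{1+\varepsilon}=1-\varepsilon+o(\varepsilon).$$

Finally, $P_1$ and $P_2$ have the same conditional laws on $S_1$ and on its complement. Their masses on $S_1$ are of order $1/N$ and differ by $O(\varepsilon/N)$. Hence

$$D(P_2,P_1)=O(\varepsilon^2/N)=O(\varepsilon^2h^{\tau-2}R^2)=O(\varepsilon^{1/\rho}).\qquad■$$
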